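\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\dist}{d}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EEE}{\mathcal{E}}
\newcommand{\LLL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Blurring:\\ Removing Additive Error from Low Diameter Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a low diameter decomposition is computed from approximate distances, the probability of separating two vertices picks up an additive error. Becker, Emek, and Lenzen (ITCS 2020) introduced blurry ball growing to remove this error from one particular decomposition, at the cost of a constant factor. We determine the cost of removing it from an arbitrary one.

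Suppose that an $n$-vertex weighted graph has a random partition into clusters of weak diameter at most $r$ that separates any two vertices at distance $x$ with probability at most $\lambda x/r+\delta$, where $2\le\lambda\le\log n$ and $0<\delta\le 1/\log n$. We show that the best parameter that can replace $\lambda$, with diameter $2r$ and no additive term, is in the worst case
\[
\Theta\Big(\min\Big\{\log n,\ \lambda\cdot\Big(1+\sqrt{\tfrac{\log n}{\log(1/\delta)}}\Big)\Big\}\Big).
\]
The lower bound is unconditional and holds for any constant factor increase of the diameter. In particular, there are two graphs whose distances agree up to an additive $r/\mathrm{polylog}\, n$, such that the first has a decomposition of diameter $r$ with parameter $2$, while the second requires parameter $\Omega(\sqrt{\log n/\log\log n})$. The examples are built from gadgets that we call \emph{twisted cubes}. The matching upper bound is existential and blurs the clusters by a random walk.
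\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $G=(V,E,\ell)$ be a connected undirected graph with $n$ vertices and positive edge lengths $\ell_e$, and let $\dist_G$ be its shortest path metric. A \emph{decomposition} $D$ partitions $V$ into \emph{clusters}, and we write $D(v)$ for the cluster that contains $v$. The \emph{(weak) diameter} of a cluster is the largest $\dist_G$-distance between two of its vertices. Following Bartal~\cite{Bartal96}, we call a random decomposition an \emph{$(r,\lambda)$-decomposition} if all its clusters have diameter at most $r$ and it separates the endpoints of each edge $e$ with probability at most $\lambda\ell_e/r$. We refer to $\lambda$ as the \emph{loss}. Bartal showed that loss $O(\log n)$ is possible for every $G$ and $r$, and that some graphs require this much. Many inputs of interest admit a smaller loss.

In distributed, parallel, and streaming models, the known algorithms for approximate distances are much faster than those for exact distances. Becker, Emek, and Lenzen~\cite{BEL20} asked whether approximate distances suffice for computing decompositions. If the exponential shift algorithm of Miller, Peng, and Xu~\cite{MPX13} is run with $(1+\eps)$-approximate distances, then its bound on the probability of separating $u$ and $v$ becomes $O(\dist_G(u,v)\log n/r)+O(\eps\log n)$. For short edges, the second term dominates. The algorithm of~\cite{BEL20} removes this term by shrinking the clusters and regrowing them with a procedure named \emph{blurry ball growing}. The loss increases by a constant factor only.

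The resulting loss of $O(\log n)$ cannot be improved in the worst case. One may hope, however, that the method extends to better decompositions: start from any decomposition of loss $\lambda$ with a small additive error, blur it, and obtain loss $O(\lambda)$. The analysis in~\cite{BEL20} does not give this, because it uses that exponential shifts are \emph{padded}, i.e., that a whole ball of radius $\Theta(r/\lambda)$ lies inside one cluster with constant probability. Optimal decompositions need not be padded, as Euclidean space shows~\cite{CCGGP98}. This raises the question whether padding is an artifact of the analysis, and if it is not, how much blurring costs without it.

\subsection{Our Contribution}

We show that blurring at constant cost is impossible in general, and we determine its cost up to a constant factor for every additive error of at most $1/\log n$.

\paragraph{Decompositions with Additive Error.}
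The following notion describes the input of a blurring procedure.

\begin{definition}
An \emph{$(r,\lambda,\delta)$-decomposition} of $G$ is a random decomposition $D$ whose clusters have diameter at most $r$ and that satisfies
\[
\Pr[D(u)\ne D(v)]\le \frac{\lambda\dist_G(u,v)}{r}+\delta\qquad\text{for all }u,v\in V.
\]
\end{definition}

Summing along shortest paths shows that an $(r,\lambda,0)$-decomposition is the same as an $(r,\lambda)$-decomposition. Our bounds are expressed in terms of
\[
K(n,\delta):=1+\sqrt{\frac{\log n}{\log(1/\delta)}}\,.
\]

\begin{theorem}\label{thm:lower}
For every constant $b\ge1$ there is a constant $c>0$ such that the following holds for all sufficiently large $n$, all $2\le\lambda\le\log n$, and all $0<\delta\le1/\log n$. There are $r>0$ and graphs $G$ and $H$ on a common set of at most $n$ vertices, with integer edge lengths bounded by $\mathrm{poly}(n)$, such that
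\begin{enumerate}
\item[(1)] $\dist_G(u,v)\le\dist_H(u,v)\le\dist_G(u,v)+\delta r/\lambda$ for all vertices $u,v$;
\item[(2)] $H$ has an $(r,\lambda)$-decomposition, which by (1) is an $(r,\lambda,\delta)$-decomposition of $G$; and
\item[(3)] every $(br,\lambda')$-decomposition of $G$ has $\lambda'\ge c\cdot\min\{\log n,\ \lambda K(n,\delta)\}$.
\end{enumerate}
\end{theorem}

Item~(3) concerns all decompositions of $G$. It therefore applies to every blurring procedure, including procedures that know the exact distances and have unlimited time. Since it is stated for weak diameter, it also applies to strong diameter decompositions and to the tree-supported decompositions of~\cite{BEL20}. The next theorem shows that the bound is tight.

\begin{theorem}\label{thm:upper}
Let $\lambda\ge1$ and $0<\delta\le1/32$. Every $n$-vertex graph that has an $(r,\lambda,\delta)$-decomposition also has a $(2r,\lambda')$-decomposition with $\lambda'=O(\min\{\log n,\ \lambda K(n,\delta)\})$.
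\end{theorem}

The errors that arise in~\cite{BEL20} are inverse polylogarithmic. For $\delta=\log^{-a}n$ with a constant $a\ge1$, the price of blurring is thus a factor of $\Theta(\sqrt{\log n/\log\log n})$. Loss $2$ can turn into loss $\Omega(\sqrt{\log n/\log\log n})$, and loss $\sqrt{\log n\log\log n}$ can turn into loss $\Omega(\log n)$, which is as bad as for an arbitrary graph. For constant $\lambda\ge2$, blurring at constant cost is always possible if and only if $\delta\le n^{-\Omega(1)}$.

Both theorems concern a single scale $r$. In particular, Theorem~\ref{thm:lower} does not limit algorithms that run on $H$ and use multiplicative distance approximations at all scales. It says that knowing the distances up to a small fraction of $r$ does not determine how well a graph can be decomposed at scale $r$. Theorem~\ref{thm:upper} is an existence result, and we do not claim an efficient distributed or parallel implementation.

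\paragraph{Twisted Cubes.}
The graph $H$ is assembled from copies of a $q$-dimensional Euclidean grid, where $q\approx\log n/\log(1/\delta)$. To obtain $G$, we would like to give length $1$ to the diagonal steps in $\{\pm1\}^q$, whose Euclidean length is $\sqrt q$. This would make the grid harder to decompose, but it would also shrink large distances. We therefore tie the diagonal steps to the edges of an auxiliary graph of high girth: each edge permits one randomly chosen step, and a path must walk along the edge in order to take it. Along every walk, these steps largely cancel, so that distances change by an additive $O(q)$ only. Nevertheless, we show that a decomposition which rarely cuts the new edges is constrained on average as if all diagonal steps had length $1$.

\subsection{Structure of this Paper}
Section~\ref{sec:prelim} collects the standard facts that we need. Section~\ref{sec:twist} constructs and analyzes twisted cubes, which Section~\ref{sec:lower} assembles into a proof of Theorem~\ref{thm:lower}. Theorem~\ref{thm:upper} is proved in Section~\ref{sec:upper}. Section~\ref{sec:related} discusses earlier work and the origins of the tools that we use.

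\section{Preliminaries}
\label{sec:prelim}

We write $[M]:=\{1,\dots,M\}$, and $\log$ denotes the binary logarithm. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless we say otherwise.

\paragraph{Separation Probabilities.}
For a random decomposition $D$ of $V$, let $\sep(u,v):=\Pr[D(u)\ne D(v)]$. Define a vector $f(v)$, with one coordinate for each $C\subseteq V$, by setting $f(v)_C:=\frac12\Pr[C\in D]$ if $v\in C$ and $f(v)_C:=0$ otherwise. Then
\begin{equation}\label{eq:l1}
\|f(u)-f(v)\|_1=\sep(u,v).
\end{equation}
In particular, $\sep$ satisfies the triangle inequality. In the other direction, we use the rounding procedure of Kleinberg and Tardos.

\begin{lemma}[\cite{KT02}]\label{lem:kt}
Suppose that each element $x$ of a finite set has a probability distribution $\xi_x$ on a finite set of labels. Then there is a random assignment that gives each $x$ a label from the support of $\xi_x$, such that any $x$ and $y$ receive different labels with probability at most $\|\xi_x-\xi_y\|_1$.
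\end{lemma}
\begin{proof}
Draw a sequence of independent pairs $(z,\tau)$, each consisting of a uniform label $z$ and a uniform $\tau\in[0,1]$. Give $x$ the label of the first pair with $\tau<\xi_x(z)$. Then $x$ and $y$ use different pairs with probability $\|\xi_x-\xi_y\|_1/\sum_z\max\{\xi_x(z),\xi_y(z)\}$, and the denominator is at least $1$.
\end{proof}

\paragraph{Graphs of High Girth.}
We use the following form of a theorem of Erd\H{o}s and Sachs.

\begin{lemma}[\cite{ES63}]\label{lem:es}
For all integers $\Delta,g\ge3$, there is a connected $\Delta$-regular graph of girth at least $g$ with at most $\Delta^g$ vertices.
\end{lemma}

The Cartesian power $\Gamma^q$ of a graph $\Gamma$ has vertex set $V(\Gamma)^q$. Two tuples are adjacent if they differ in exactly one coordinate and are adjacent in $\Gamma$ in that coordinate.

\begin{lemma}\label{lem:product}
Let $\Gamma$ be a connected unweighted $4$-regular graph of girth at least $2k+2$, and let $q\ge1$. Consider a partition of $V(\Gamma)^q$ in which any two tuples $z,z'$ from the same part satisfy $\dist_\Gamma(z_i,z'_i)>k$ for at most $q/16$ indices $i$. Then the partition cuts at least a $3/8$ fraction of the edges of $\Gamma^q$.
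\end{lemma}
\begin{proof}
Fix a tuple $z^\circ$ in a part. Charge each edge in direction $i$ inside this part to an endpoint whose $i$-th coordinate is farthest from $z_i^\circ$. If $\dist_\Gamma(z_i,z^\circ_i)\le k$, then by the girth bound, all but at most one of the neighbors of $z_i$ are strictly farther from $z_i^\circ$ than $z_i$ is. Hence each tuple is charged at most $q+4\cdot q/16=5q/4$ times. The claim follows because $\Gamma^q$ has $2q$ edges per vertex.
\end{proof}

\paragraph{Hardy's Inequality.}
If $R\colon[0,\infty)\to\RR$ is continuously differentiable and $R(0)=0$, then~\cite{HLP52}
\begin{equation}\label{eq:hardy}
\int_0^\infty\Big(\frac{R(t)}{t}\Big)^2dt\le4\int_0^\infty R'(t)^2\,dt.
\end{equation}

\section{Twisted Cubes}
\label{sec:twist}

A \emph{labeling} of a graph $X=(W,E_X)$ assigns a vector $a(u,v)\in\{\pm1\}^q$ to every ordered pair of adjacent vertices, such that $a(v,u)=-a(u,v)$. The \emph{twisted cube} of side $M$ has vertex set $W\times[M]^q$. Its \emph{twisted edges} join $(u,x)$ and $(v,x+a(u,v))$ whenever $\{u,v\}\in E_X$ and both $x$ and $x+a(u,v)$ lie in $[M]^q$.

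A \emph{line} is a subset of $[M]^q$ obtained by fixing all coordinates but one, so there are $qM^{q-1}$ lines. Throughout, $u_0$ is an arbitrary fixed vertex of $W$. For a function $f\colon W\times[M]^q\to\RR^J$, where $J$ is a finite set, and a line $\Lambda$, let
\[
\osc_f(\Lambda):=\max_{x,y\in\Lambda}\|f(u_0,x)-f(u_0,y)\|_1.
\]
This section is devoted to the following theorem.

\begin{theorem}\label{thm:twist}
There is an absolute constant $A\ge1$ such that for every integer $q\ge2$, there is a labeled graph $X=(W,E_X)$ with $|W|=2^{O(q)}$ and the following properties.
\begin{enumerate}
\item The labels along any walk of $j$ edges sum to a vector of Euclidean norm at most $A(j+q)$.
\item Let $M\ge100q^4$ be an integer and $p\ge0$. Suppose that $f\colon W\times[M]^q\to\RR^J$ satisfies
\begin{align}
\|f(u,x)-f(v,y)\|_1&\le p\,(q+1+\|x-y\|_2)&&\text{for all $(u,x),(v,y)$, and}\label{eq:coarse}\\
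\|f(u,x)-f(v,y)\|_1&\le p&&\text{for all twisted edges $\{(u,x),(v,y)\}$.}\label{eq:fine}
\end{align}
Then the average of $\osc_f(\Lambda)$ over all lines $\Lambda$ is $O(pM/\sqrt q)$.
\end{enumerate}
\end{theorem}

Condition~\eqref{eq:coarse} alone bounds the oscillation by $O(pM)$. Property~2 says that the twisted edges improve this bound by a factor of $\sqrt q$, although by Property~1 they are of little use for traveling far.

\paragraph{Construction.}
Let $\Delta:=10^4$. By Lemma~\ref{lem:es}, there is a connected $\Delta$-regular graph $X$ of girth at least $q+1$ with $N\le\Delta^{q+1}$ vertices. The girth bound implies that $N\ge(\Delta-1)^{\lfloor q/2\rfloor}\ge q\ln(600\sqrt q)$. We orient each edge arbitrarily and draw its label uniformly and independently from $\{\pm1\}^q$.

\paragraph{Analysis.}
We first show that the labels cancel along all walks.

\begin{lemma}\label{lem:walk}
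If $A$ is a sufficiently large absolute constant, then Property~1 holds with probability at least $2/3$.
\end{lemma}
\begin{proof}
Fix a simple path with $j\le q$ edges and let $S$ be the sum of its labels. The coordinates $S_i$ are independent, and each is a sum of $j$ independent signs. With $g$ an independent standard Gaussian,
\[
\Ex\big[e^{S_i^2/(4q)}\big]=\Ex\big[e^{gS_i/\sqrt{2q}}\big]\le\Ex\big[e^{g^2j/(4q)}\big]\le\Ex\big[e^{g^2/4}\big]=\sqrt2.
\]
By Markov's inequality, $\Pr[\|S\|_2>Aq]\le2^{q/2}e^{-A^2q/4}$. There are at most $N\Delta^{q+1}\le\Delta^{3q}$ such paths. For large $A$, all of them thus satisfy $\|S\|_2\le Aq$ with probability at least $2/3$.

Assume that this event occurs, and consider a walk of $j$ edges. Removing a step that is immediately reversed, together with its reversal, does not change the sum of the labels. We may therefore assume that the walk does not backtrack. Cut it into $\lceil j/q\rceil$ pieces of at most $q$ edges. By the girth bound, each piece is a simple path, so the sum has norm at most $Aq\lceil j/q\rceil\le A(j+q)$.
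\end{proof}

Next, we show that the change of a linear function along the twisted edges cannot be compensated by a function of the $W$-coordinate.

\begin{lemma}\label{lem:potential}
With probability at least $2/3$, all $\varphi\colon W\to\RR$ and all $\theta\in\RR^q$ satisfy
\begin{equation}\label{eq:potential}
\frac1{|E_X|}\sum_{\{u,v\}\in E_X}\big|\varphi(v)-\varphi(u)+\langle a(u,v),\theta\rangle\big|\ \ge\ \frac{\|\theta\|_2}{200}.
\end{equation}
\end{lemma}
\begin{proof}
We call the summands \emph{residuals}. They do not depend on the order of $u$ and $v$. By homogeneity, it suffices to consider unit vectors $\theta$.

Fix $\theta$ and the labels. We claim that for every $\varphi$, there is a function with no larger sum of residuals whose residuals vanish on a spanning tree. Indeed, suppose that the edges of residual zero do not connect $W$, and add a real number $t$ to $\varphi$ on one of their components. As a function of $t$, the sum of the residuals is convex and piecewise linear, and it tends to infinity as $|t|\to\infty$. It is therefore minimized at a breakpoint, where the residual of some edge leaving the component vanishes. This reduces the number of components, and repeating the step proves the claim.

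Now fix a unit vector $\theta$ and a spanning tree $T$, and reveal the labels of $T$. Up to an additive constant, they determine the function $\varphi$ whose residuals vanish on $T$. The residuals of the other edges are then independent, and each has the form $|z+Z|$, where $z$ is a fixed number and $Z=\langle a,\theta\rangle$ for a uniform $a\in\{\pm1\}^q$. As $\Ex[Z^2]=1$ and $\Ex[Z^4]\le3$, the Paley--Zygmund inequality gives $\Pr[|Z|\ge\frac12]\ge\frac3{16}$. Since $Z$ is symmetric, $\Pr[|z+Z|\ge\frac12]\ge\frac3{32}$. At least $|E_X|/2=\Delta N/4$ edges lie outside $T$. By Chernoff's bound, at least $\frac3{64}\cdot\frac{|E_X|}2$ residuals are at least $\frac12$, except with probability $e^{-3\Delta N/1024}\le e^{-29N}$. In this case, the average residual is at least $\frac3{256}>\frac1{100}$.

There are at most $\Delta^N\le e^{10N}$ spanning trees, and the unit sphere has a $\frac1{200\sqrt q}$-net of size at most $(600\sqrt q)^q\le e^N$. By a union bound and the claim, with probability at least $1-e^{-18N}$ the left-hand side of~\eqref{eq:potential} is at least $\frac1{100}$ for all $\varphi$ and all $\theta$ in the net. Replacing a unit vector by the nearest net point changes each residual by at most $\frac1{200}$, which completes the proof.
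\end{proof}

To apply this inequality to an arbitrary function, we make the function locally almost linear by averaging it over boxes.

\begin{lemma}\label{lem:osc}
If~\eqref{eq:potential} holds for all $\varphi$ and $\theta$, then Property~2 holds.
\end{lemma}
\begin{proof}
Let $\sigma:=6q^2$, let $Z$ be uniform in $\{0,\dots,\sigma-1\}^q$, and set $F(u,x):=\Ex[f(u,x+Z)]$ for $x\in[M-\sigma+1]^q$. Write $\partial_iF(u,x):=F(u,x+\mathbf e_i)-F(u,x)$, where $\mathbf e_i$ is the $i$-th unit vector. We call $x$ \emph{inner} if $2\le x_i\le M-\sigma-1$ for all $i$.

Fix an inner point $x$. Let $v\in W$ and let $y$ be a grid point with $\|y-x\|_\infty\le1$. If $Z'$ denotes $Z$ with its $i$-th coordinate set to zero, then
\[
\partial_iF(v,y)=\frac1\sigma\Ex\big[f(v,y+Z'+\sigma\mathbf e_i)-f(v,y+Z')\big].
\]
We compare this term by term with the same formula for $(u_0,x)$. By~\eqref{eq:coarse},
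\begin{equation}\label{eq:second}
\|\partial_iF(v,y)-\partial_iF(u_0,x)\|_1\le\frac{2p(q+1+\sqrt q)}{\sigma}\le\frac pq.
\end{equation}

Consider $\{u,v\}\in E_X$ and let $a:=a(u,v)$. Averaging~\eqref{eq:fine} over $Z$ gives $\|F(v,x+a)-F(u,x)\|_1\le p$. By changing one coordinate at a time, we can write $F(v,x+a)-F(v,x)=\sum_ia_i\,\partial_iF(v,y^i)$ for grid points $y^i$ with $\|y^i-x\|_\infty\le1$. Together with~\eqref{eq:second}, this yields
\[
\Big\|F(v,x)-F(u,x)+\sum_{i=1}^qa_i\,\partial_iF(u_0,x)\Big\|_1\le2p.
\]
We average this inequality over $E_X$ and apply~\eqref{eq:potential} in each coordinate $j\in J$, with $\varphi=F_j(\cdot,x)$ and $\theta^j=(\partial_iF_j(u_0,x))_{i\in[q]}$. This shows that $\sum_j\|\theta^j\|_2\le400p$, and hence
\begin{equation}\label{eq:gradient}
\sum_{i=1}^q\|\partial_iF(u_0,x)\|_1=\sum_{j\in J}\|\theta^j\|_1\le400p\sqrt q\qquad\text{for every inner }x.
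\end{equation}

Now let $\Lambda$ be a line in direction $i$ that contains an inner point. Every $x\in\Lambda$ is within distance $\sigma+1$ of an inner point $\tilde x\in\Lambda$, and $\|f(u_0,x)-F(u_0,\tilde x)\|_1=O(pq^3)$ by~\eqref{eq:coarse}. Therefore,
\[
\osc_f(\Lambda)\le O(pq^3)+\sum_{x\in\Lambda\text{ inner}}\|\partial_iF(u_0,x)\|_1.
\]
By~\eqref{eq:gradient}, the sums on the right add up to at most $400p\sqrt q\,M^q$ over all such lines. The remaining lines form at most a $q(\sigma+2)/M$ fraction of all lines, and each has oscillation at most $2pM$ by~\eqref{eq:coarse}. The average over all $qM^{q-1}$ lines is thus at most $400pM/\sqrt q+O(pq^3)$. As $M\ge q^4$, this is $O(pM/\sqrt q)$.
\end{proof}

The events of Lemmas~\ref{lem:walk} and~\ref{lem:potential} occur together with positive probability, so Lemma~\ref{lem:osc} completes the proof of Theorem~\ref{thm:twist}.

\section{Close Graphs with Different Losses}
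\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. We arrange many twisted cubes so that their lines follow the edges of $\Gamma^q$, where $\Gamma$ has high girth. By Lemma~\ref{lem:product}, every decomposition of small diameter then has constant oscillation on an average line, and Theorem~\ref{thm:twist} turns this into a lower bound on the loss.

\paragraph{Construction.}
The parameters are reals $b\ge1$ and $\lambda\ge2$, and integers $q\ge2$ and $M\ge100Aq^4$. Set
\[
r:=\frac{\lambda M}{4A}\qquad\text{and}\qquad k:=\Big\lceil\frac{8b\lambda}{\sqrt q}+160b\Big\rceil,
\]
and note that $r\ge50q^4$. Let $X=(W,E_X)$ be the labeled graph from Theorem~\ref{thm:twist}. By Lemma~\ref{lem:es}, there is a connected $4$-regular graph $\Gamma$ of girth at least $2k+2$ with at most $4^{2k+2}$ vertices.

Orient each edge of $\Gamma$ and subdivide it by $M$ new points, numbered $1,\dots,M$ along the orientation. Let $P$ be the set of all new points, and let $\rho_0$ be the hop distance in the subdivided graph. We equip $Y:=P^q$ with the metric
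\[
\rho(x,y):=\Big(\sum_{i=1}^q\rho_0(x_i,y_i)^2\Big)^{1/2}.
\]
Each tuple $(e_1,\dots,e_q)$ of edges of $\Gamma$ defines a \emph{cube}, which consists of all $x\in Y$ such that $x_i$ lies on $e_i$ for every $i$. The cubes partition $Y$. The numbering identifies each cube with $[M]^q$, and within a cube we have $\rho(x,y)\le\|x-y\|_2$. The \emph{corners} of the cube are the tuples $z\in V(\Gamma)^q$ such that $z_i$ is an endpoint of $e_i$ for every $i$.

Let $m$ be the shortest path metric on $Y$ for the following two kinds of moves. Between any $x$ and $y$, there is a \emph{step} of cost $\rho(x,y)/A$. If the cubes of $x$ and $y$ have a common corner, there is also a \emph{jump} of cost $r/2$.

Both $G$ and $H$ are complete graphs on $V:=W\times Y$. In $H$, the edge between distinct vertices $(u,x)$ and $(v,y)$ has length $q+\lceil m(x,y)\rceil$. To obtain $G$, we regard $W\times Q$ as a twisted cube for every cube $Q$, and we reduce the length of all its twisted edges to $1$. All lengths are positive integers that are polynomially bounded in $|V|$, and
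\begin{equation}\label{eq:size}
\log|V|=O(q+q\log M+qk)=O(q\log M+bq+b\lambda\sqrt q).
\end{equation}

\paragraph{The Distance Bound.}
The offset $q$ in the edge lengths keeps the errors of different twisted cubes from accumulating.

\begin{lemma}\label{lem:distance}
For all $\alpha=(u,x)$ and $\beta=(v,y)$ in $V$, we have $m(x,y)\le\dist_G(\alpha,\beta)+q$ and $\dist_G(\alpha,\beta)\le\dist_H(\alpha,\beta)\le\dist_G(\alpha,\beta)+2q$.
\end{lemma}
\begin{proof}
Consider a shortest path from $\alpha$ to $\beta$ in $G$, and let $t$ be the number of its edges that are not twisted. Such an edge $e$ moves the $Y$-coordinate by at most $\ell_e-q$ in the metric $m$. The twisted edges of the path form at most $t+1$ maximal runs. A run of $j$ edges stays within one cube and projects to a walk in $X$. By Property~1 of Theorem~\ref{thm:twist}, it moves the $Y$-coordinate by at most $j+q$ in the metric $m$. Summing up gives the first claim. As $\dist_G$ is integral, it follows that $\dist_H(\alpha,\beta)\le q+\lceil m(x,y)\rceil\le\dist_G(\alpha,\beta)+2q$. Finally, $\dist_G\le\dist_H$ because no edge is longer in $G$ than in $H$.
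\end{proof}

\paragraph{The Loss of $H$.}
We decompose $H$ by rounding every point to a random corner of its cube. The rounding probabilities are squares of the entries of a unit vector, as in~\cite{BHHRRS08}, so that the contributions of the coordinates add up in the Euclidean manner.

\begin{lemma}\label{lem:H}
The graph $H$ has an $(r,\lambda)$-decomposition.
\end{lemma}
\begin{proof}
Map the subdivided graph to unit vectors in $\RR^{V(\Gamma)}$ as follows. For $z\in V(\Gamma)$, let $\psi(z):=\one_z$. For the point $y$ with number $t$ on the oriented edge $(z,z')$, let
\[
\psi(y):=\cos\Big(\frac{\pi t}{2(M+1)}\Big)\one_z+\sin\Big(\frac{\pi t}{2(M+1)}\Big)\one_{z'}.
\]
Each hop moves $\psi$ by at most $2/M$, so $\|\psi(y)-\psi(y')\|_2\le2\rho_0(y,y')/M$.

For $x\in Y$, let $\Psi(x):=\psi(x_1)\otimes\dots\otimes\psi(x_q)$. All inner products $\langle\psi(x_i),\psi(y_i)\rangle$ lie in $[0,1]$, and therefore
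\[
\|\Psi(x)-\Psi(y)\|_2^2=2-2\prod_i\langle\psi(x_i),\psi(y_i)\rangle\le\sum_i\big(2-2\langle\psi(x_i),\psi(y_i)\rangle\big)\le\frac{4\rho(x,y)^2}{M^2}.
\]
Squaring the entries of $\Psi(x)$ gives a probability distribution $\xi_x$ on the corners of the cube of $x$. By the Cauchy--Schwarz inequality,
\[
\|\xi_x-\xi_y\|_1\le\|\Psi(x)-\Psi(y)\|_2\,\|\Psi(x)+\Psi(y)\|_2\le\frac{4\rho(x,y)}M=\frac\lambda r\cdot\frac{\rho(x,y)}A.
\]

Assign corners to the points of $Y$ by Lemma~\ref{lem:kt}, and group the vertices $(u,x)$ by the corner assigned to $x$. Every move has its endpoints separated with probability at most $\lambda/r$ times its cost. For steps, we have just shown this, and for jumps it is trivial because $\lambda\ge2$. Hence $(u,x)$ and $(v,y)$ are separated with probability at most $\lambda m(x,y)/r$, as required. The $Y$-coordinates of any two vertices in the same cluster are joined by a jump, so each cluster has diameter at most $q+\lceil r/2\rceil\le r$.
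\end{proof}

\paragraph{The Loss of $G$.}
We come to the main step of the proof.

\begin{lemma}\label{lem:G}
Every $(br,\lambda')$-decomposition $D$ of $G$ has $\lambda'=\Omega(b\lambda\sqrt q)$.
\end{lemma}
\begin{proof}
We map $\Gamma^q$ into $V$ at random. For each $i\in[q]$ and $y\in V(\Gamma)$, let $\iota_i(y)$ be uniform among the $4M$ points of $P$ on the edges incident to $y$. These choices are independent of each other and of $D$. For $z\in V(\Gamma)^q$, let $\iota(z):=(\iota_1(z_1),\dots,\iota_q(z_q))\in Y$. We partition $V(\Gamma)^q$ by putting $z$ and $z'$ in the same part if $(u_0,\iota(z))$ and $(u_0,\iota(z'))$ lie in the same cluster of $D$. Let $\chi$ be the fraction of the edges of $\Gamma^q$ that this partition cuts.

We first show that $\chi\ge3/8$ always holds. If $z$ and $z'$ are in the same part, then Lemma~\ref{lem:distance} gives $m(\iota(z),\iota(z'))\le br+q\le2br$. A sequence of moves of this total cost contains at most $4b$ jumps, and each jump covers a $\rho$-distance of at most $2M\sqrt q$. Hence
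\[
\rho(\iota(z),\iota(z'))\le2Abr+8bM\sqrt q=bM\Big(\frac\lambda2+8\sqrt q\Big).
\]
Since $\rho_0(y,\iota_i(y))\le M$, we have $M\dist_\Gamma(z_i,z'_i)\le\rho_0(\iota_i(z_i),\iota_i(z_i'))+2M$. By the Cauchy--Schwarz inequality,
\[
\sum_{i=1}^q\dist_\Gamma(z_i,z'_i)\le\frac{\sqrt q}M\,\rho(\iota(z),\iota(z'))+2q\le b\Big(\frac{\lambda\sqrt q}2+10q\Big)\le\frac{kq}{16}.
\]
At most $q/16$ of the summands can exceed $k$, so Lemma~\ref{lem:product} yields $\chi\ge3/8$.

Next, we bound $\Ex[\chi]$ from above. Let $p:=\lambda'/(br)$, and let $f$ be the function from~\eqref{eq:l1} for $D$. For every cube $Q$, the restriction of $f$ to $W\times Q$ satisfies~\eqref{eq:coarse} and~\eqref{eq:fine}, by the choice of the edge lengths of $G$. By Theorem~\ref{thm:twist}, a uniform line of a uniform cube thus has expected oscillation $O(pM/\sqrt q)$.

Let $(z,z')$ be a uniform ordered pair of adjacent vertices of $\Gamma^q$, and let $i$ be the coordinate in which they differ. Let $e_1$ be the edge of $\Gamma$ that contains $\iota_i(z_i)$, let $e_2:=\{z_i,z_i'\}$, and let $e_3$ be the edge that contains $\iota_i(z_i')$. For $h\in\{1,2,3\}$, let $\Lambda_h$ be the line whose $i$-th coordinate ranges over $e_h$ and whose other coordinates are $\iota_j(z_j)$, $j\ne i$. Given $i$, the points $\iota_j(z_j)$ are independent and uniform in $P$, because $\Gamma$ is regular. For the same reason, each $e_h$ is a uniform edge of $\Gamma$, and it is independent of these points. Thus each $\Lambda_h$ is a uniform line of a uniform cube.

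We have $\iota(z)\in\Lambda_1$ and $\iota(z')\in\Lambda_3$. For $h\in\{1,2\}$, the edges $e_h$ and $e_{h+1}$ share an endpoint, so $\Lambda_h$ and $\Lambda_{h+1}$ contain points at $\rho$-distance at most $2$. The triangle inequality gives
\[
\sep\big((u_0,\iota(z)),(u_0,\iota(z'))\big)\le\sum_{h=1}^3\osc_f(\Lambda_h)+2p(q+2).
\]
Taking expectations, we obtain $3/8\le\Ex[\chi]=O(pM/\sqrt q)$. We conclude that $\lambda'=pbr=\Omega(br\sqrt q/M)=\Omega(b\lambda\sqrt q)$.
\end{proof}

We remark that the same proof applies if the diameter bound holds only with probability at least $1/2$, since then still $\Ex[\chi]\ge3/16$.

\paragraph{Choosing the Parameters.}
It remains to make $q$ as large as $n$ and $\delta$ allow.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In this proof, the hidden constants may depend on $b$. Let $c_1\in(0,1)$ be a sufficiently small constant depending on $b$, and let $q:=\lfloor c_1\log n/\log(1/\delta)\rfloor$. For large $n$, we have $q\le\log n\le1/\delta$.

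Suppose first that $q\ge2$, so that $\sqrt q=\Omega(K(n,\delta))$. Set
\[
M:=\lceil100A\delta^{-4}\rceil\ge100Aq^4\qquad\text{and}\qquad\lambda_0:=\min\Big\{\lambda,\ \frac{c_1\log n}{\sqrt q}\Big\}.
\]
As $\log n/\sqrt q\ge\sqrt{\log n}$, we have $\lambda_0\ge2$ for large $n$. We apply the construction with $\lambda_0$ in place of $\lambda$. By~\eqref{eq:size}, $\log|V|$ is at most an absolute constant times $bc_1\log n$, so $|V|\le n$ if $c_1$ is small enough. Since $r\ge50\delta^{-4}$ and $\lambda\le1/\delta$, we have $\delta r/\lambda\ge50\delta^{-2}\ge2q$, and item~(1) follows from Lemma~\ref{lem:distance}. Item~(2) follows from Lemma~\ref{lem:H} and $\lambda_0\le\lambda$. Lemma~\ref{lem:G} gives $\lambda'=\Omega(\lambda_0\sqrt q)=\Omega(\min\{\lambda\sqrt q,\log n\})$, which is item~(3).

If $q<2$, then $K(n,\delta)=O(1)$. Let $r:=\min\{\lambda,c_1\log n\}$ and $k:=\lceil br\rceil$. Let $G=H$ be a connected $4$-regular graph with unit lengths, girth at least $2k+2$, and at most $4^{2k+2}\le n$ vertices. Item~(1) is trivial, and the partition into singletons proves item~(2). By Lemma~\ref{lem:product}, applied with a single factor, every decomposition of diameter at most $br$ cuts at least a $3/8$ fraction of the edges. Hence $\lambda'\ge3br/8$, which proves item~(3).
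\end{proof}

\section{Blurring by Random Walks}
\label{sec:upper}

In this section, we prove Theorem~\ref{thm:upper}. Loss $O(\log n)$ is achieved by Bartal's decomposition~\cite{Bartal96}, so our goal is loss $O(\lambda K)$, where $K:=K(n,\delta)$. Fix an $(r,\lambda,\delta)$-decomposition $D$ of $G=(V,E,\ell)$, and let $s:=r/\lambda\le r$.

A \emph{partial decomposition} is a family of disjoint subsets of $V$, each of diameter at most $r+s$. It \emph{covers} the vertices in these sets, and it \emph{cuts} an edge if one of its sets contains exactly one endpoint. We prove the following weighted statement and then remove the weights by the minimax theorem.

\begin{lemma}\label{lem:weighted}
There is an absolute constant $B$ with the following property. For all positive weights $(w_v)_{v\in V}$ and $(w_e)_{e\in E}$ that together sum to $1$, there is a random partial decomposition with
\[
\sum_{v\in V}w_v\Pr[v\text{ is not covered}]\le\frac14\qquad\text{and}\qquad\sum_{e\in E}\frac{w_e}{\ell_e}\Pr[e\text{ is cut}]\le\frac{BK}s.
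\]
\end{lemma}

\paragraph{The Random Walk.}
Let $\mu(v):=w_v+\frac12\sum_{e\ni v}w_e$. This is a probability measure on $V$, and we denote its inner product by $\langle\cdot,\cdot\rangle_\mu$. For each edge $e=\{u,v\}$, fix an order of the endpoints and write $\nabla_eg:=g(u)-g(v)$. Define
\[
\EEE(g,h):=\sum_{e\in E}\frac{w_e}{\ell_e^2}\,\nabla_eg\,\nabla_eh\qquad\text{and}\qquad(\LLL g)(u):=\frac1{\mu(u)}\sum_{e=\{u,v\}\in E}\frac{w_e}{\ell_e^2}\big(g(u)-g(v)\big).
\]
Then $\langle g,\LLL h\rangle_\mu=\EEE(g,h)$, and $P_t:=e^{-t\LLL}$ is the transition matrix of a continuous time random walk that is reversible with respect to $\mu$. When started from $\mu$, the walk has expected displacement
\[
R(t):=\sum_{x,y\in V}\mu(x)P_t(x,y)\dist_G(x,y).
\]
The next lemma finds a time $t$ in a prescribed range with $R(t)\le2K\sqrt t$. Such a time exists because a fast walk forgets its starting point, and there are only $\log n$ bits to forget.

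\begin{lemma}\label{lem:time}
There is $\gamma\in[\delta,1]$ such that $t:=\big(\frac{\gamma s}{64K}\big)^2$ satisfies $R(t)\le\frac{\gamma s}{32}$.
\end{lemma}
\begin{proof}
For $t>0$, let $h^x(y):=P_t(x,y)/\mu(y)$, which is positive because $G$ is connected. By reversibility, $\frac{d}{dt}h^x=-\LLL h^x$ and $\sum_x\mu(x)h^x(y)=1$ for every $y$. Let
\[
I(t):=\sum_{x,y\in V}\mu(x)\mu(y)\,h^x(y)\ln h^x(y).
\]
This is the mutual information between the positions of the walk at times $0$ and $t$, so $0\le I(t)\le\ln n$. Differentiation gives
\[
I'(t)=-\sum_x\mu(x)\,\EEE(h^x,\ln h^x)\qquad\text{and}\qquad R'(t)=-\sum_x\mu(x)\,\EEE(h^x,\dist_G(x,\cdot)).
\]
We have $|\nabla_e\dist_G(x,\cdot)|\le\ell_e$. Moreover, the logarithmic mean is at most the arithmetic mean, so $(\nabla_eh^x)^2\le\nabla_eh^x\,\nabla_e\ln h^x\cdot\frac{h^x(u)+h^x(v)}2$ for $e=\{u,v\}$. The Cauchy--Schwarz inequality now yields
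\[
R'(t)^2\le\Big(\sum_{x,e}\mu(x)\frac{w_e}{\ell_e}|\nabla_eh^x|\Big)^2\le-I'(t)\cdot\sum_{e=\{u,v\}}w_e\sum_x\mu(x)\frac{h^x(u)+h^x(v)}2\le-I'(t).
\]
By~\eqref{eq:hardy}, it follows that $\int_0^\infty(R(t)/t)^2\,dt\le4\ln n$.

Let $t_1:=(\frac s{64K})^2$. If the lemma were false, then $R(t)>2K\sqrt t$ would hold for all $t\in[\delta^2t_1,t_1]$. The integral would then be at least $8K^2\ln(1/\delta)>8\ln n$, a contradiction.
\end{proof}

\paragraph{The Blurring Step.}
Fix $\gamma$ and $t$ as in Lemma~\ref{lem:time}. Independently sample $D$, a uniform threshold $\tau\in[\frac12,\frac34]$, and a uniform radius $\omega\in[0,\frac s2]$. For each cluster $C\in D$, let $g_C:=P_t\one_C$ and
\[
U_C:=\{v\in V\colon g_C(v)>\tau\text{ and }\dist_G(v,C)\le\omega\}.
\]
The sets $U_C$ have diameter at most $r+s$. They are disjoint because the functions $g_C$ are nonnegative and sum to $1$. Hence they form a partial decomposition, and we show that it satisfies Lemma~\ref{lem:weighted}.

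\begin{proof}[Proof of Lemma~\ref{lem:weighted}]
Let $\eta(v):=1-g_{D(v)}(v)$ and $\bar\eta:=\sum_v\mu(v)\eta(v)$. Given $D$, the number $\bar\eta$ is the probability that the walk is in different clusters at times $0$ and $t$. Since $t$ does not depend on $D$, and since $\delta\le\gamma\le1$ and $\delta\le\frac1{32}$,
\begin{equation}\label{eq:eta}
\Ex[\bar\eta]\le\frac{R(t)}s+\delta\le\frac\gamma{32}+\delta\le\min\Big\{\frac1{16},\ 2\gamma\Big\}.
\end{equation}
Call $v$ \emph{deep} if $\eta(v)<\frac14$. A deep vertex $v$ lies in $U_{D(v)}$, and the vertices that are not deep have $\mu$-measure at most $4\bar\eta$. As $w_v\le\mu(v)$, the first claim follows from~\eqref{eq:eta}.

We say that $\tau$ \emph{splits} an edge if, for some $C\in D$, exactly one of its endpoints satisfies $g_C>\tau$. Suppose that $e=\{u,v\}$ is cut but not split. Then both endpoints satisfy $g_C>\tau$ for a unique cluster $C$, which is determined by $D$ and $\tau$, and $\omega$ lies between $\dist_G(u,C)$ and $\dist_G(v,C)$. This happens with probability at most $2\ell_e/s$. It thus suffices to show that
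\begin{equation}\label{eq:split}
\sum_{e\in E}\frac{w_e}{\ell_e}\Pr[\tau\text{ splits }e]=O\Big(\frac Ks\Big).
\end{equation}
Call an edge \emph{exposed} if $D$ separates its endpoints or one of them is not deep. Only exposed edges can be split. The edges with an endpoint that is not deep have total weight at most $8\bar\eta$, which in expectation is at most $16\gamma$. We treat long and short edges separately.

The edges with $\ell_e>\gamma s$ contribute to~\eqref{eq:split} at most
\[
\sum_{e\colon\ell_e>\gamma s}\frac{w_e}{\ell_e}\Big(\frac{\ell_e}s+\delta\Big)+\frac{16\gamma}{\gamma s}\le\frac{18}s.
\]

Let $Z$ be the total weight of the exposed edges with $\ell_e\le\gamma s$. Then $\Ex[Z]\le\gamma+\delta+16\gamma\le18\gamma$. Condition on $D$. For any edge $e$, at most two of the functions $g_C$ exceed $\frac12$ at an endpoint of $e$. Hence $\tau$ splits $e$ with probability at most $4\sqrt2\,(\sum_C(\nabla_eg_C)^2)^{1/2}$. By the Cauchy--Schwarz inequality, the conditional contribution of the short edges is at most
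\[
4\sqrt2\cdot\Big(Z\cdot\sum_{C\in D}\EEE(g_C,g_C)\Big)^{1/2}.
\]
Every $x\ge0$ satisfies $xe^{-2tx}\le(1-e^{-tx})/t$. Applying this to the eigenvalues of $\LLL$, we get
\[
\sum_{C\in D}\EEE(g_C,g_C)=\sum_{C\in D}\langle\one_C,\LLL e^{-2t\LLL}\one_C\rangle_\mu\le\frac1t\sum_{C\in D}\langle\one_C,\one_C-P_t\one_C\rangle_\mu=\frac{\bar\eta}t.
\]
We take the expectation over $D$ and use the Cauchy--Schwarz inequality once more. The short edges thus contribute at most
\[
4\sqrt2\cdot\sqrt{\frac{\Ex[Z]\,\Ex[\bar\eta]}t}\le\frac{24\sqrt2\,\gamma}{\sqrt t}=O\Big(\frac Ks\Big),
\]
which establishes~\eqref{eq:split}.
\end{proof}

\paragraph{The Edge Cutting Probability Bound.}
We now obtain a guarantee for every single vertex and edge, and then cover the graph by independent repetitions, as is done in~\cite{BEL20}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider the finite zero-sum game in which the first player picks a partial decomposition and the second picks a vertex or an edge. The first player pays $2$ if the second picks a vertex that is not covered, pays $\frac s{2BK\ell_e}$ if the second picks an edge $e$ that is cut, and pays nothing otherwise. By Lemma~\ref{lem:weighted}, every mixed strategy of the second player with full support has a response of expected cost at most $1$. By continuity, the same holds for all mixed strategies. The minimax theorem thus yields a random partial decomposition that covers each vertex with probability at least $\frac12$ and cuts each edge $e$ with probability at most $2BK\ell_e/s$.

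Draw independent samples from this distribution until all vertices are covered, and assign each vertex to the first set that contains it. The resulting clusters have diameter at most $r+s\le2r$. The endpoints of $e$ are separated only if the first sample that covers one of them cuts $e$. This has probability at most
\[
\sum_{j\ge0}2^{-j}\cdot\frac{2BK\ell_e}s=8BK\lambda\cdot\frac{\ell_e}{2r}.\qedhere
\]
\end{proof}

\section{Related Work}
\label{sec:related}

We first discuss work on decompositions, then the connection to Lipschitz extension, and finally the sources of our techniques. We are not aware of an earlier lower bound on the cost of removing an additive error from a decomposition.

\paragraph{Decompositions from Approximate Distances.}
The work closest to ours is that of Becker, Emek, and Lenzen~\cite{BEL20}. Rozho\v{n}, Elkin, Grunau, and Haeupler~\cite{REGH22} simplified and derandomized blurry ball growing and obtained strong diameter guarantees. Rozho\v{n}, Haeupler, Martinsson, Grunau, and Zuzic~\cite{RHMGZ23} showed how to turn approximate distances into smooth ones, so that the additive error does not arise in the first place. These papers aim at logarithmic or polylogarithmic loss on general graphs, and they do not take an arbitrary decomposition with additive error as their input. Regarding the tree embeddings of~\cite{BEL20}, a recent preprint of Hajiaghayi~\cite{Haj26} constructs spanning trees of expected stretch $O(\log n)$ in sequential polynomial time, which is optimal in both stretch and load.

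\paragraph{Padding and Optimal Loss.}
Lee and Naor~\cite{LN03} proved that a padded decomposition yields a decomposition in Bartal's sense with essentially the same parameters. The converse fails in Euclidean space, where Charikar et al.~\cite{CCGGP98} achieve loss $O(\sqrt q)$ in dimension $q$. This gap shows that the method of~\cite{BEL20} does not apply to all decompositions. It leaves open whether another method does, which is the question that Theorem~\ref{thm:lower} answers. Krauthgamer and Roughgarden~\cite{KR11} approximate the optimal loss of a given metric within a constant factor in polynomial time.

\paragraph{Lipschitz Extension.}
By~\eqref{eq:l1}, an $(r,\lambda,\delta)$-decomposition gives a map into $L_1$ that is $O(\lambda/r)$-Lipschitz on a $(\delta r/\lambda)$-net. For small $\delta$, one can remove the additive error by extending this map to all vertices and rounding it. Extending from $n$ points costs a factor of $O(\log n/\log\log n)$ by a theorem of Lee and Naor~\cite{LN05}. For the target $L_1$, recent work of Naor~\cite{Naor26} gives $O(\sqrt{\log n})$; see~\cite{MM16} for the equivalence with vertex cut sparsifiers. Compared to this route, Theorem~\ref{thm:upper} contributes the optimal dependence on $\delta$.

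Lower bounds for extension go back to Johnson and Lindenstrauss~\cite{JL84}. Bourgain~\cite{Bou87} and Naor~\cite{Naor21} studied almost extension from nets in normed spaces, where the given values may be changed slightly. Such lower bounds exclude maps that are close to one given map. In our setting, that would leave room for a good decomposition unrelated to the given one, whereas Theorem~\ref{thm:lower} excludes all decompositions.

\paragraph{Techniques.}
Comparing diagonal steps with long axis-parallel steps by averaging over boxes, as in Lemma~\ref{lem:osc}, follows the work of Mendel and Naor on metric cotype~\cite{MN08}. A twisted cube is a piece of a random abelian lift of $X$. A different construction related to random lifts was used by Schwartz and Tur~\cite{ST21} for the $0$-extension problem. The rounding in Lemma~\ref{lem:H} follows Barak et al.~\cite{BHHRRS08}. The inequality between speed and entropy in Lemma~\ref{lem:time} is a finite, weighted version of an argument known for random walks on groups~\cite{EK10}. Smoothing a set and cutting it at a random threshold was used for testing surface area~\cite{KNOW14,Nee14}. Nonlinear smoothing of cuts also appears in recent work on the metric cotype of $L_1$~\cite{CWX26}, and Lemma~\ref{lem:weighted} is close in spirit to the metric Markov cotype inequality for $\ell_1$~\cite{OAI26}.

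\paragraph{Open Questions.}
For $1/\log n<\delta\le1/32$, Theorem~\ref{thm:lower} (applied with error $1/\log n$) and Theorem~\ref{thm:upper} leave a gap of $O(\sqrt{\log\log n})$. We also do not know the price of blurring when an $(r,\lambda,\delta)$-decomposition is given for every scale $r$.

\end{document}
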